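\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{claim}{Claim}
\newtheorem{lemma}[claim]{Lemma}
\newtheorem{theorem}[claim]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\WELF}{\mathrm{WELF}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\vone}{v_{(1)}}
\newcommand{\vtwo}{v_{(2)}}
\newcommand{\blow}{\underline b}

\begin{document}
\title{Welfare and the Runner-Up in First Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Is the winner of a first price auction at least as valuable, on average, as the agent with the second-highest value? We show that the answer is no, already for three agents with independent private values, and we determine the order of the worst case. Let $\delta$ be the expected gap between the two highest values, as a fraction of the optimal welfare. With independent values and any number of agents, every Bayes-Nash equilibrium obtains a $1-3\delta^{3/4}$ fraction of the optimal welfare, and raises a $1-12\delta^{3/4}$ fraction of it as revenue. The exponent $3/4$ is the best possible in both statements. When private values may be correlated, the best possible exponent is $1/2$.
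\end{abstract}

\section{Introduction}

In equilibrium, a first-price auction may sell to an agent who does not have the highest value. \citet{HTW18} call such an agent an \emph{improper winner}. They show that, when values are independent, improper winners cannot be much worse than the agents they displace. This let them raise the welfare guarantee of the auction from $1-1/e$ \citep{ST13} to $.743$. \citet{JL23a} later found the tight constant, $1-1/e^2$.

These results compare the winner with the best agent. The most an improper winner can be, though, is the \emph{runner-up}, the agent with the second-highest value. How does the winner compare with her? Write $\vone\geq\vtwo$ for the two highest values, and let
\[
\OPT=\E[\vone],\qquad \delta=\frac{\E[\vone-\vtwo]}{\OPT}.
\]
The \emph{gap} $\delta$ depends only on the prior. It is the share of the welfare that the agents keep in a second-price auction, so it is small when competition is close. A winner who was as good as the runner-up on average would give welfare at least $(1-\delta)\OPT$. With two agents this holds trivially. With more, the constant $1-1/e^2$ does not even say that the loss vanishes with $\delta$.

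We find that the loss does vanish, at a rate slower than $\delta$. All of our results concern a single item, no reserve price, and $n\geq2$ agents with nonnegative private values of finite mean.

\begin{theorem}\label{thm:main}
If values are independently distributed, then every Bayes-Nash equilibrium of the first-price auction has expected welfare at least $(1-3\delta^{3/4})\OPT$ and expected revenue at least $(1-12\delta^{3/4})\OPT$.
\end{theorem}

\begin{theorem}\label{thm:tight}
There are instances with three independently distributed agents and arbitrarily small $\delta>0$ that have a Bayes-Nash equilibrium with expected welfare, and hence revenue, at most $(1-\delta^{3/4}/200)\OPT$.
\end{theorem}

Theorem~\ref{thm:main} needs no symmetry, regularity or bounded support, and its constants do not depend on $n$. It improves on $1-1/e^2$ whenever $\delta\leq .016$. Theorem~\ref{thm:tight} shows that the exponent is exact; we have not tried to optimize the constants. It also shows that the \emph{revenue} of the second-price auction can exceed the entire \emph{welfare} of the first-price auction. Independence is essential: without it the exact exponent is $1/2$ (Theorem~\ref{thm:corr}).

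\subsection{Approach}

The standard way to show that competition raises prices is to let every agent deviate upward and add the resulting inequalities. This does not use independence, so it cannot do better than $\sqrt\delta$.

We instead build a reference bid distribution from the distribution of $\vtwo$, and sweep upward through the bids, tracking how much more likely a low price is than the reference predicts. The price can be unexpectedly low only if at least two agents are hiding high values behind low bids. Hiding is a best response only while the agent's own bid distribution grows quickly. By independence, the growth of all the bid distributions is drawn from one limited budget.

The difficulty is that agents may take turns hiding, in any number and any pattern. We reduce this to an extremal problem about overlapping intervals. Its answer is the number $4$, which becomes the exponent $3/4$.

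\subsection{Structure}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:warmup} treats correlated values. Section~\ref{sec:tail} contains the main argument, a bound on the lower tail of the price. We deduce Theorem~\ref{thm:main} in Section~\ref{sec:mainproof} and construct the instances of Theorem~\ref{thm:tight} in Section~\ref{sec:tight}.

\section{Related Work}\label{sec:related}

The smoothness bound $1-1/e$ of \citet{ST13} is tight for correlated values \citep{S14}. For independent values, \citet{HHT14} gave an instance with ratio about $.869$, \citet{HTW18} proved a guarantee of $.743$, and \citet{JL23a} closed the gap. The same constant governs the best equilibrium \citep{JL23b}, and \citet{CJLT26} give a short proof of the guarantee. We borrow two ideas from this line of work. One is to compare agents' best responses through the product form of their winning probabilities, as \citet{HTW18} do. The other is the bound of \citet{JL23a} on the winner's value in terms of the distribution of the price. Our Lemma~\ref{lem:winner} is an integrated form of it.

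The second-highest value is a standard benchmark for revenue. With asymmetric agents, first-price revenue can lie on either side of $\E[\vtwo]$ \citep{MR00}. With complete information, every correlated equilibrium raises at least $\vtwo$ \citep{FLN16}. The closest results to ours are those of \citet{C26} and \citet{A26}. They show that $\varepsilon$-correlated equilibria with complete information fall short of $\vtwo$ by $\Theta(\sqrt\varepsilon)$ in the worst case, apart from the effect of a bid grid. They use upward deviations, which go back to \citet{FLN16} and \citet{BBM17}, and a pricing example of \citet{BM04}. Our warmup adapts that argument and that example to exact equilibria with uncertain values.

Other work shows that auctions become efficient as the market grows \citep{Sw01,FILRS16}, or bounds inefficiency in terms of observed bids \citep{HNS15}. We know of no earlier bound on the Bayes-Nash welfare loss in terms of the gap between the two highest values.

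\section{Technical Preliminaries}\label{sec:prelims}

Each of $n\geq2$ agents learns her own value $v_i\geq0$ and submits a bid $b_i\geq0$, possibly using private randomness. A highest bidder $i^*$ wins, pays the price $p=\max_i b_i$, and has utility $v_{i^*}-p$. The others have utility zero. Ties are broken by any fixed, possibly randomized, rule that depends only on the bids. A bid is \emph{optimal} for a value if it maximizes the agent's expected utility given that value. In a \emph{Bayes-Nash equilibrium}, every agent's bid is almost surely optimal for her value. Value distributions may have atoms.

We assume $0<\OPT<\infty$, and write
\[
\WELF=\E[v_{i^*}],\qquad \REV=\E[p],\qquad \Delta=\E[\vone-\vtwo]=\delta\cdot\OPT .
\]
An optimal bid that wins with positive probability is at most the agent's value. So $v_{i^*}\geq p$ almost surely, and $\WELF\geq\REV$.

For the rest of this section, values are independent and an equilibrium is fixed. Let $B_i$ be the CDF of $b_i$, let $B_{-i}=\prod_{j\neq i}B_j$, and let $B=\prod_jB_j$ be the CDF of the price. Put $\blow=\inf\{b:B(b)>0\}$. Let $x_i(b)$ be the probability that $i$ wins with the bid $b$, so that $x_i(b)\leq B_{-i}(b)\leq x_i(b')$ for $b<b'$. An agent with value $v>\blow$ can secure positive utility. If $a$ is optimal for her, then $a<v$, and considering bids just above $b$ gives
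\begin{equation}\label{eq:br}
(v-a)B_{-i}(a)\geq(v-a)x_i(a)\geq(v-b)B_{-i}(b)\qquad\text{for all }b\geq0.
\end{equation}

We need two facts that are essentially known \citep[see][Section 2]{JL23a}. For completeness, both are proved in the appendix.

\begin{lemma}\label{lem:structure}
Every $B_i$ is continuous on $(\blow,\infty)$. If $B(\blow)>0$, then at most one agent $i$ has $\Pr[b_i\leq\blow<v_i]>0$.
\end{lemma}

\begin{lemma}\label{lem:winner}
For every $t>0$, we have $\E[(t-v_{i^*})^+]\leq\sup_{0\leq b<t}(t-b)B(b)$.
\end{lemma}

\section{Warmup: A Square-Root Bound Without Independence}\label{sec:warmup}

We first see what upward deviations alone can prove.

\begin{theorem}\label{thm:corr}
For arbitrarily correlated private values, every Bayes-Nash equilibrium satisfies $\WELF\geq\REV\geq(1-\sqrt{2\delta})\OPT$. There are correlated instances with three agents and arbitrarily small $\delta>0$ that have an equilibrium with $\WELF\leq(1-\sqrt\delta/300)\OPT$.
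\end{theorem}

\begin{proof}[Proof of the guarantee]
Fix $\theta\in(0,1)$, and let each agent in turn deviate to $\max(b_i,\theta v_i)$. In any realization, the deviation costs the winner $(\theta v_{i^*}-p)^+$. It costs a loser nothing, and gains her $(1-\theta)v_i$ if $\theta v_i>p$. Some loser has value at least $\vtwo$. Since no deviation is profitable in expectation,
\[
(1-\theta)\,\E\big[\vtwo\mathbf 1\{\theta\vtwo>p\}\big]\leq\E[(\theta\vone-p)^+]\leq\Psi(\theta)+\theta\Delta,
\]
where $\Psi(\theta)=\E[(\theta\vtwo-p)^+]$. The function $\Psi$ is Lipschitz, and the left side equals $(1-\theta)\Psi'(\theta)$ almost everywhere. Hence $((1-\theta)\Psi)'\leq\theta\Delta$. As $\Psi(0)=0$, we get $\Psi(\theta)\leq\theta^2\Delta/(2-2\theta)$. With $y=1-\theta$,
\[
\REV\geq\theta(\OPT-\Delta)-\Psi(\theta)\geq(1-y)\OPT-\frac{1-y^2}{2y}\Delta\geq\Big(1-y-\frac{\delta}{2y}\Big)\OPT.
\]
Take $y=\sqrt{\delta/2}$, or let $y\to0$ if $\delta=0$.
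\end{proof}

The matching instances are a variant of those in Section~\ref{sec:tight}, and we defer them to the appendix.

\paragraph{Discussion:} In those instances, two agents almost always have the same high value. Each shades her bid by an amount of order $h$, because her rival bids low with probability $h$. Yet the two values are far apart only with probability of order $h^2$: a rival who bids low usually has a high value too, and merely holds different beliefs. With independent values, all types of an agent hold the same beliefs. We show next that this makes it much harder to hide a high value behind a low bid.

\section{A Tail Bound for the Price}\label{sec:tail}

In this section values are independent. We prove that if the runner-up is rarely much below $t$, then neither is the price.

\begin{lemma}\label{lem:tail}
Let $t>0$ and $D=\E[(t-\vtwo)^+]$. In any Bayes-Nash equilibrium,
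\[
(t-b)^4B(b)^3\leq\tfrac{256}{27}\,t\,D^3\qquad\text{for all }b\in[0,t).
\]
\end{lemma}

\subsection{A Reference Curve}

Fix $t$ and a parameter $\lambda>0$. We compare $B$ with a function $R$. One can think of $R$ as a distribution of competing bids against which $b$ is the best response for the value $s(b)$.

\begin{lemma}\label{lem:ref}
There are a continuous increasing function $R\geq\lambda$ and a nondecreasing right-continuous function $s$ with finitely many values, both defined on $[0,t)$, such that:
\begin{enumerate}
\item[(a)] $s(b)>b$, and $(\ln R)'(b)=1/(s(b)-b)$ except where $s$ jumps;
\item[(b)] $\Pr[\vtwo<s(b)]\leq R(b)$;
\item[(c)] $(t-b)R(b)\leq\lambda t+D$.
\end{enumerate}
\end{lemma}

The construction averages the quantiles of $\vtwo$, and appears in the appendix. On the interval $\mathcal I=\{b\in[0,t):B(b)>0\}$, define
\[
z(b)=\ln\frac{B(b)}{R(b)}.
\]
By Lemma~\ref{lem:structure}, $z$ is continuous on $\mathcal I$. Call $b\in\mathcal I$ a \emph{record} if $z(b)\geq z(a)$ for all $a\leq b$ in $\mathcal I$.

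The lowest bid that agent $i$ makes with a value of at least $w$ is
\[
\beta_i(w)=\inf\{b:\Pr[b_i\leq b,\ v_i\geq w]>0\},
\]
with $\inf\emptyset=\infty$. It is nondecreasing in $w$. Say that $i$ is \emph{active} at $b$ if $\beta_i(s(b))\leq b$. These are the agents who may be hiding a high value. Since $s$ is a right-continuous step function, the bids in $[0,t)$ at which $i$ is active form finitely many intervals, each closed on the left and open on the right.

An active agent's bid distribution must grow at least as fast as $e^z$.

\begin{lemma}\label{lem:growth}
If $a$ is a record and agent $i$ is active throughout $[a,b]\subseteq\mathcal I$, then
\[
\ln\big(B_i(b)/B_i(a)\big)\geq z(b)-z(a).
\]
\end{lemma}

\begin{proof}
Let $\bar z$ be the running supremum of $z$ on $\mathcal I$. We show that $\bar z(b)-\bar z(a)\leq\ln(B_i(b)/B_i(a))$, whether or not $a$ is a record. Both sides add over adjacent intervals, so we may assume that $s$ equals a constant $w$ on $[a,b)$. Note that $w>a\geq\blow$.

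Let $a_0$ be the largest point of the support of $b_i$ in $[0,a]$. Then $B_i(a_0)=B_i(a)$ and $\beta_i(w)\leq a_0$. There are bids $a_m\to a_0$ that are optimal for values $w_m\geq w$. If $a_0=\beta_i(w)$, this holds by definition. Otherwise, take any optimal bids $a_m\to a_0$, and a bid $a'<a_0$ that is optimal for some $w'\geq w$. Once $a_m>a'$ we have $x_i(a_m)>x_i(a')>0$, since otherwise $a'$ would be strictly better than $a_m$. Adding the two optimality conditions gives $(w_m-w')(x_i(a_m)-x_i(a'))\geq0$, so $w_m\geq w$.

Let $y\in[a,b]$ with $y>a_0$. For large $m$ we have $B_{-i}(a_m)\leq B_{-i}(y)$, so (\ref{eq:br}) for $w_m$ implies $(w-a_m)B_{-i}(a_m)\geq(w-y)B_{-i}(y)$. CDFs are upper semicontinuous, and therefore
\[
(w-a_0)B_{-i}(a_0)\geq(w-y)B_{-i}(y).
\]
This also holds for $y=a_0$. Since $s\leq w$ on $[a_0,b)$, Lemma~\ref{lem:ref}(a) gives $0<(w-a_0)R(a_0)\leq(w-y)R(y)$. Dividing, $B_{-i}(a_0)/R(a_0)\geq B_{-i}(y)/R(y)$. In particular $a_0\in\mathcal I$, and
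\[
z(y)\leq z(a_0)+\ln\frac{B_i(y)}{B_i(a_0)}\leq\bar z(a)+\ln\frac{B_i(b)}{B_i(a)}.
\]
Taking the supremum over $y$ finishes the proof.
\end{proof}

\subsection{An Inequality for Overlapping Spells}

We will use $z$ as a clock, and call each stretch during which an agent is active a \emph{spell}. The following lemma lists all we need to know about spells. It does not mention auctions.

\begin{lemma}\label{lem:spells}
Let $c\leq0<X$, and consider finitely many spells. Each spell $J$ is alive on a nonempty interval $[a_J,e_J)\subseteq[c,X)$, where it has a bounded mass $\alpha_J(\tau)\geq0$. Let $m_J=\sup_\tau\alpha_J(\tau)$, and let $A(\tau)$ be the total mass of the spells alive at time $\tau$. Suppose that:
\begin{enumerate}
\item[(i)] $\alpha_J(\tau)-\tau$ is nondecreasing while $J$ is alive;
\item[(ii)] at least two spells are alive at every $\tau\in[c,X)$;
\item[(iii)] $A(\tau)\geq\tau+m_J$ for every $\tau\in[c,X)$ and every $J$ with $e_J>\tau$.
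\end{enumerate}
Then $\sum_Jm_J\geq4X-c$.
\end{lemma}

Equality holds for $c=0$ and two spells alive on $[0,X)$, each with mass $X+\tau$.

\begin{proof}
Rescale times and masses so that $X=1$, and let $\ell=\max_Jm_J$. Extend $\alpha_J$ to be $0$ before $a_J$ and $m_J$ from $e_J$ on, and put
\[
G(\tau)=c+\sum_J\alpha_J(\tau)-3\tau.
\]
We must show that $G(1)\geq1$. By (i), $G$ grows at rate at least $k-3$ while at least $k$ spells are alive. By (iii), $G(c)\geq\ell-c$. So (ii) gives $G(0)\geq\ell$.

Say that a set $P$ of spells is \emph{alone} at $\tau\in[0,1)$ if it is exactly the set of spells alive at $\tau$. Let $f_P=\min_{J\in P}e_J$. Suppose $P$ is alone at $\tau$. For each $J\in P$, (iii) and (i) give
\begin{equation}\label{eq:others}
\sum_{I\in P\setminus\{J\}}\alpha_I(\tau)\geq\tau+m_J-\alpha_J(\tau)\geq f_P.
\end{equation}
Each term on the left is at most $\ell-(f_P-\tau)$. Hence
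\begin{equation}\label{eq:late}
\ell+\tau\geq2f_P\ \text{ if }|P|=2,\qquad\qquad\ell+\tau\geq\tfrac32f_P\ \text{ if }|P|=3.
\end{equation}
Suppose also that $f_P<1$. At most $|P|-1$ members of $P$ are alive at time $f_P$. By (iii), the spells alive at that time have total mass at least $f_P$ even after any one of them is removed. So those outside $P$ have total mass at least $f_P-(|P|-2)\ell$. They were all born after $\tau$. Adding the growth of the members of $P$,
\begin{equation}\label{eq:handover}
G(f_P)\geq G(\tau)+\tau\ \text{ if }|P|=2,\qquad G(f_P)\geq G(\tau)+f_P-\ell\ \text{ if }|P|=3.
\end{equation}

\emph{Pairs.} List the pairs $P_1,\dots,P_r$ that are ever alone in $[0,1)$, in order of the first time $\tau_k\geq0$ at which they are alone. Put $f_k=f_{P_k}$ and $f_0=0$. Then $f_{k-1}\leq\tau_k$, and at least three spells are alive on $[f_{k-1},\tau_k)$. By induction, using (\ref{eq:handover}), $G(\tau_k)\geq\ell$ for every $k$. If $f_r=1$, then $G(1)\geq\ell-(1-\tau_r)\geq1$ by (\ref{eq:late}), and we are done. Otherwise put $f=f_r$. By (\ref{eq:late}) and (\ref{eq:handover}), or because $G(0)\geq\ell$ if $r=0$,
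\begin{equation}\label{eq:f}
G(f)\geq\max(\ell,2f).
\end{equation}
At least three spells are alive on $[f,1)$, so $G$ is nondecreasing on $[f,1]$. We may therefore assume $\ell<1$.

\emph{Triples.} If no triple is alone during $[f,1)$, then $G(1)\geq2f+(1-f)\geq1$. Otherwise let $P$ be the last triple to be alone, and let $\tau$ be the first time in $[f,1)$ at which it is alone. If $f_P<1$, then $G(f_P)\geq f_P$ by (\ref{eq:handover}) and (\ref{eq:f}). At least four spells are alive on $[f_P,1)$, so $G(1)\geq1$.

It remains to treat $f_P=1$. Let $J$ be the member of $P$ born last. On $[\max(a_J,f),\tau)$ all of $P$ is alive but $P$ is not alone, so at least four spells are alive. If $a_J\leq f$, then (\ref{eq:f}) and (\ref{eq:late}) give
\[
G(\tau)\geq G(f)+\tau-f\geq\tfrac\ell2+\tau\geq\tfrac{3-\ell}2\geq1.
\]
If $a_J>f$, then $\alpha_J(f)=0$, and at least three spells other than $J$ are alive at every time in $[f,\tau)$. Applying (\ref{eq:others}) to another member of $P$ gives $\alpha_J(\tau)\geq1-\ell$. So $G(\tau)\geq G(f)+\alpha_J(\tau)\geq1$. In both cases $G(1)\geq G(\tau)\geq1$.
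\end{proof}

\subsection{From Bids to Spells}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Fix $\hat b\in\mathcal I$; for other bids there is nothing to prove. Let $X=z(\hat b)$ and $Y=\ln(R(\hat b)/\lambda)\geq0$. We will show that
\begin{equation}\label{eq:goal}
3X\leq Y.
\end{equation}
This says that $B(\hat b)^3\leq R(\hat b)^4/\lambda$. By Lemma~\ref{lem:ref}(c), it gives $(t-\hat b)^4B(\hat b)^3\leq(\lambda t+D)^4/\lambda$. The lemma follows by taking $\lambda=D/(3t)$, or $\lambda\to0$ if $D=0$.

We may assume $X>0$. Since $R\geq\lambda$, the total growth of the bid distributions is limited:
\begin{equation}\label{eq:budget}
\sum_i\ln\frac{B_i(\hat b)}{B_i(b)}\leq X-z(b)+Y\qquad\text{for all }b\leq\hat b\text{ in }\mathcal I.
\end{equation}
For each $\tau<X$ that is at least the value of $z$ at some record, put $\pi(\tau)=\inf\{b\in\mathcal I:z(b)>\tau\}$. Then $\pi(\tau)$ is a record below $\hat b$ with $z(\pi(\tau))=\tau$. The map $\pi$ is strictly increasing and right-continuous.

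\emph{Step 1: a starting bid.} Call a record $b\leq\hat b$ \emph{quiet} if, for some agent $j$,
\begin{equation}\label{eq:quiet}
\Pr[b_i\leq b,\ v_i\geq s(b)]=0\qquad\text{for all }i\neq j.
\end{equation}
At any other record up to $\hat b$, at least two agents are active.

A quiet record exists. If $B(\blow)>0$, then $\blow$ is one, by Lemma~\ref{lem:structure}. If $B(\blow)=0$, then $z(b)\to-\infty$ as $b\downarrow\blow$, and $\pi(\tau)$ is defined for all $\tau<X$. If no record were quiet, two agents would be active at every $\pi(\tau)$. Applying Lemma~\ref{lem:growth} on each of the finitely many intervals of activity, the left side of (\ref{eq:budget}) at $b=\pi(\tau)$ would be at least $2(X-\tau)$. This contradicts (\ref{eq:budget}) as $\tau\to-\infty$.

An increasing limit of quiet records is a quiet record. Indeed, we may pass to a subsequence with a common $j$, and then use that $z$ is continuous, $s$ is nondecreasing, and bids have no atoms above $\blow$. So there is a largest quiet record $b_0$. Let $j$ be its exceptional agent and $\tau_0=z(b_0)$. Lemma~\ref{lem:ref}(b) and (\ref{eq:quiet}) give $R(b_0)\geq\prod_{i\neq j}\Pr[v_i<s(b_0)]\geq B_{-j}(b_0)$. That is,
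\begin{equation}\label{eq:start}
\tau_0\leq\ln B_j(b_0)\leq0.
\end{equation}

\emph{Step 2: the spells.} A spell of agent $i$ is a maximal interval $J=[d_J,d_J')\subseteq[b_0,\hat b)$ on which $i$ is active. It is alive at time $\tau\in[\tau_0,X)$ if $\pi(\tau)\in J$, and its mass is then
\[
\alpha_J(\tau)=\ln\frac{B_i(\pi(\tau))}{B_i(d_J)}.
\]
Discard the spells that are never alive. By right-continuity of $\pi$, each remaining spell is alive on an interval $[a_J,e_J)$. Lemma~\ref{lem:growth} gives condition (i) of Lemma~\ref{lem:spells}. By the choice of $b_0$, at least two spells are alive at every $\tau>\tau_0$, and hence also at $\tau_0$. This is condition (ii).

If $j$ has a remaining spell $S$ that contains $b_0$, it is alive on an interval $[\tau_0,c)$. Then $c-\tau_0\leq m_S\leq-\ln B_j(b_0)$. If there is no such spell, put $c=\tau_0$ and $m_S=0$. In both cases $c\leq0$ by (\ref{eq:start}). Let $\mathcal J$ be the family of spells with $e_J>c$, observed on $[c,X)$. It does not contain $S$.

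\emph{Step 3: condition (iii).} Fix $\tau\in[c,X)$, and let $b=\pi(\tau)$ and $w=s(b)$. Let $\alpha_i$ be the mass of the spell of $i$ that is alive at $\tau$, or $0$ if there is none. We claim that
\begin{equation}\label{eq:lowvalue}
\Pr[v_i<w]\geq B_i(b)e^{-\alpha_i}\qquad\text{for every }i.
\end{equation}
If $i$ is not active at $b$, then $b_i\leq b$ almost surely implies $v_i<w$. If $i$ is in the spell $J$, it suffices to show that $b_i\leq d_J$ almost surely implies $v_i<w$. When $d_J=b_0$ we have $i\neq j$, and this follows from (\ref{eq:quiet}). When $d_J>b_0$, agent $i$ is inactive just below $d_J$, so $\beta_i(w)\geq d_J$; moreover $b_i$ has no atom at $d_J$. This proves (\ref{eq:lowvalue}).

Take any agent $k$. If all other agents have values below $w$, then $\vtwo<w$. By Lemma~\ref{lem:ref}(b), independence and (\ref{eq:lowvalue}),
\[
R(b)\geq B_{-k}(b)\,e^{-A(\tau)+\alpha_k},\qquad\text{that is,}\qquad A(\tau)\geq\tau+\alpha_k-\ln B_k(b).
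\]
Any current or future spell $J$ of agent $k$ has $m_J\leq\alpha_k-\ln B_k(b)$. So (iii) holds for $\mathcal J$.

\emph{Step 4: the budget.} The spells of one agent are disjoint subintervals of $[b_0,\hat b)$. Lemma~\ref{lem:spells} and (\ref{eq:budget}) therefore give
\[
(c-\tau_0)+(4X-c)\leq m_S+\sum_{J\in\mathcal J}m_J\leq\sum_i\ln\frac{B_i(\hat b)}{B_i(b_0)}\leq X-\tau_0+Y,
\]
which is (\ref{eq:goal}).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Lemma~\ref{lem:tail} concerns one threshold $t$, whereas $\Delta$ averages over all scales. Independence helps a second time here: a small gap forces the top values to concentrate, so one threshold is enough.

\begin{lemma}\label{lem:concentrate}
If values are independent, then $\E[(\OPT-\vtwo)^+]\leq2\Delta$.
\end{lemma}

\begin{proof}
Let $F_i$ be the CDF of $v_i$, and let $F=\prod_iF_i$. For every $w$,
\[
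\Pr[\vtwo\leq w<\vone]=\sum_i(1-F_i(w))\prod_{j\neq i}F_j(w)\geq F(w)\sum_i(1-F_i(w))\geq F(w)(1-F(w)).
\]
Let $\vone'$ be an independent copy of $\vone$. Integrating over $w$ and applying Jensen's inequality,
\[
\Delta\geq\E[(\vone'-\vone)^+]\geq\E[(\OPT-\vone)^+].
\]
Finally, $(\OPT-\vtwo)^+\leq(\OPT-\vone)^++(\vone-\vtwo)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=\OPT$ and $\gamma=3\delta^{3/4}\OPT$. Since $8\cdot\frac{256}{27}<3^4$, Lemmas~\ref{lem:tail} and~\ref{lem:concentrate} give
\[
(t-b)^4B(b)^3\leq\gamma^4\qquad\text{for all }b\in[0,t).
\]
As $B\leq1$, it follows that $(t-b)B(b)\leq\gamma$. By Lemma~\ref{lem:winner}, $\OPT-\WELF\leq\gamma$. For the revenue,
\[
\OPT-\REV\leq\E[(t-p)^+]=\int_0^tB(b)\,db\leq\int_0^\infty\min\big(1,(\gamma/y)^{4/3}\big)\,dy=4\gamma.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}\label{sec:tight}

As in \citet{HHT14}, we choose the bid distributions first and then find values that support them. Agents 1 and 2 almost always have value $2$. Agent 3 always has a value slightly below $2$, which keeps the gap small even when one of the others is weak. Her lower type spreads its bids widely enough that the others can shade theirs. Her higher type then outbids them with constant probability.

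\paragraph{Bids.} Fix $0<\varepsilon\leq1/10$, and let $u=\varepsilon^{3/2}$ and $\kappa=9/(25u^2)$. Note that $5u\leq2\varepsilon$. Define
\[
\Lambda(y)=\begin{cases}(2/u)(y-u/2)&u\leq y\leq5u,\\ \kappa y^2&5u\leq y\leq2\varepsilon,\\ 4\kappa\varepsilon(y-\varepsilon)&2\varepsilon\leq y\leq1.\end{cases}
\]
This function is continuous, increasing and convex, with $\Lambda(u)=1$, and $\Lambda(y)/y^2$ is nonincreasing. So the functions
\begin{equation}\label{eq:HL}
H(2-y)=\frac1{\sqrt{\Lambda(y)}},\qquad L(2-y)=\frac{u\sqrt{\Lambda(y)}}{y}
\end{equation}
are nondecreasing on $[1,2-u]$ and reach $1$ at $2-u$. On the middle piece $L=3/5$, and $H(2-5u)=1/3$. Let
\[
h=H(1)=\frac{5\varepsilon}{6\sqrt{1-\varepsilon}}\leq\varepsilon.
\]

\paragraph{Values.} A \emph{low} type has a value uniform on $[0,1]$ and bids that value. Agents 1 and 2 are each low with probability $h$. Otherwise they have value $2$ and bid in $(1,2-u]$, so that each one's overall bid CDF on $[1,2-u]$ is $H$. Agent 3 never bids below $1$ and has bid CDF $L$. With probability $3/5$ her value is $2-\varepsilon$, and she makes the bids in $[1,2-2\varepsilon]$, including the atom at $1$. With probability $2/5$ her value is $2-u/2$, and she makes the bids in $[2-5u,2-u]$.

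\paragraph{Equilibrium.} Ties have probability zero, so what follows holds for every tie-breaking rule. A bid above $2-u$ is worse than $2-u$ for everyone. Agents 1 and 2 cannot win at a price below $1$, so their low types bid optimally. With value $2$, the bid $2-y\in(1,2-u]$ earns $yH(2-y)L(2-y)=u$, and the bid $1$ earns no more.

Agent 3 has value $2-a$ with $a\in\{u/2,\varepsilon\}$. The bid $2-y\in[1,2-u]$ earns her $(y-a)/\Lambda(y)$. The convex function $\Lambda$ lies above the line through its linear piece that is proportional to $y-a$. So her utility is largest on that piece, which is where she bids. A bid $b\leq1$ earns $(2-a-b)h^2b^2$. This increases on $[0,1]$ because $2-a\geq3/2$, so it is no better than the bid $1$.

\paragraph{Gap and loss.} The top two values are equal unless agent 1 or 2 is low. They differ by at most $\varepsilon$ if exactly one of these agents is low, and by at most $2$ if both are. Hence
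\[
0<\Delta\leq2h\varepsilon+2h^2\leq4\varepsilon^2.
\]
With probability $1/9-h^2\geq1/10$, agents 1 and 2 both bid at most $2-5u$ and are not both low. If agent 3 then has value $2-u/2$, she wins, and $u/2$ of welfare is lost. So
\[
\OPT-\WELF\geq\frac1{10}\cdot\frac25\cdot\frac u2=\frac u{50}.
\]
Since $1\leq\OPT\leq2$, we have $\delta\to0$ as $\varepsilon\to0$, and $\delta^{3/4}\OPT=\Delta^{3/4}\OPT^{1/4}\leq4u$. This proves Theorem~\ref{thm:tight}.\qed

\medskip
For $\varepsilon<1/40000$ the loss exceeds $\Delta$, so $\WELF<\E[\vtwo]$: the winner is worse than the runner-up on average.

\begin{thebibliography}{99}

\bibitem[Agrawal(2026)]{A26}
S.~Agrawal. Square-root revenue loss of approximate correlated equilibria in first-price auctions. arXiv:2612.32572, 2026.

\bibitem[Baye and Morgan(2004)]{BM04}
M.~R. Baye and J.~Morgan. Price dispersion in the lab and on the Internet: Theory and evidence. \emph{RAND Journal of Economics}, 35(3):449--466, 2004.

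\bibitem[Bergemann et~al.(2017)]{BBM17}
D.~Bergemann, B.~Brooks, and S.~Morris. First-price auctions with general information structures: Implications for bidding and revenue. \emph{Econometrica}, 85(1):107--143, 2017.

\bibitem[Chemla(2026)]{C26}
M.~Chemla. A square-root revenue shortfall in first-price auctions. arXiv:2612.11418, 2026.

\bibitem[Chen et~al.(2026)]{CJLT26}
Z.~Chen, Y.~Jin, P.~Lu, and Z.~G. Tang. The price of anarchy for first-price auctions: A short proof of the $1-1/e^2$ lower bound. arXiv:2612.20236, 2026.

\bibitem[Feldman et~al.(2016a)]{FILRS16}
M.~Feldman, N.~Immorlica, B.~Lucier, T.~Roughgarden, and V.~Syrgkanis. The price of anarchy in large games. In \emph{STOC}, 2016.

\bibitem[Feldman et~al.(2016b)]{FLN16}
M.~Feldman, B.~Lucier, and N.~Nisan. Correlated and coarse equilibria of single-item auctions. In \emph{WINE}, 2016.

\bibitem[Hartline et~al.(2014)]{HHT14}
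J.~Hartline, D.~Hoy, and S.~Taggart. Price of anarchy for auction revenue. In \emph{EC}, 2014.

\bibitem[Hoy et~al.(2015)]{HNS15}
D.~Hoy, D.~Nekipelov, and V.~Syrgkanis. Efficiency guarantees from data. arXiv:1505.00437, 2015.

\bibitem[Hoy et~al.(2018)]{HTW18}
D.~Hoy, S.~Taggart, and Z.~Wang. An improved welfare guarantee for first price auctions. arXiv:1803.06707, 2018.

\bibitem[Jin and Lu(2023a)]{JL23a}
Y.~Jin and P.~Lu. First price auction is $1-1/e^2$ efficient. \emph{Journal of the ACM}, 70(5):36:1--36:86, 2023.

\bibitem[Jin and Lu(2023b)]{JL23b}
Y.~Jin and P.~Lu. The price of stability for first price auction. In \emph{SODA}, 2023.

\bibitem[Maskin and Riley(2000)]{MR00}
E.~Maskin and J.~Riley. Asymmetric auctions. \emph{Review of Economic Studies}, 67(3):413--438, 2000.

\bibitem[Swinkels(2001)]{Sw01}
J.~M. Swinkels. Efficiency of large private value auctions. \emph{Econometrica}, 69(1):37--68, 2001.

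\bibitem[Syrgkanis(2014)]{S14}
V.~Syrgkanis. \emph{Efficiency of Mechanisms in Complex Markets}. PhD thesis, Cornell University, 2014.

\bibitem[Syrgkanis and Tardos(2013)]{ST13}
V.~Syrgkanis and \'E.~Tardos. Composable and efficient mechanisms. In \emph{STOC}, 2013.

\end{thebibliography}

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Taking $b=a$ in (\ref{eq:br}) shows that an agent with value above $\blow$ almost surely wins all ties at her optimal bid. So if $B(a)>0$, then at most one agent has $\Pr[b_i=a,\ v_i>\blow]>0$.

Some agent almost surely bids at least $\blow$. Any other agent who bids below $\blow$ earns nothing, which is not optimal for a value above $\blow$. So for every $i$, the event $b_i\leq\blow<v_i$ almost surely implies $b_i=\blow$. The second claim follows.

For the first claim, suppose agent $j$ has an atom at $b>\blow$. Bids above $\blow$ win with positive probability, so they are made only with values at least as large. Hence no other agent has an atom at $b$. Fix $\blow<y<y'<b$. If $a\in[y',b)$ is optimal for an agent $i\neq j$ with value $v$, then (\ref{eq:br}) gives $v-a\geq(y'-y)B(y)=:\eta>0$. Using (\ref{eq:br}) again,
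\[
B_{-i}(a)\geq\big(1-(b-a)/\eta\big)B_{-i}(b).
\]
Since $B_{-i}$ jumps at $b$, this fails for $a$ close to $b$. So no agent but $j$ bids in some interval $(b',b]$. Then $j$ can lower her bid from $b$ without changing her chance of winning, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:winner}]
Almost surely $v_{i^*}\geq p\geq\blow$, so we may assume $t>\blow$. Let $q_0=B(\blow)$. For $q\in[q_0,1]$, define the nondecreasing function
\[
N(q)=\sup\{(t-a)B(a):0\leq a<t,\ B(a)\leq q\}.
\]
The event $p=\blow$ contributes at most $(t-\blow)q_0\leq N(q_0)$ to $\E[(t-v_{i^*})^+]$.

Suppose agent $i$ wins with value $v<t$ and optimal bid $p>\blow$. For $a<p$, multiplying (\ref{eq:br}) by $B_i(p)\geq B_i(a)$ gives $(v-p)B(p)\geq(v-a)B(a)$. Equivalently,
\[
(t-a)B(a)+(t-v)\big(B(p)-B(a)\big)\leq(t-p)B(p).
\]
Hence $N(q)+(t-v)(B(p)-q)\leq N(B(p))$ for all $q\in[q_0,B(p))$. So $t-v\leq N'(B(p))$ whenever $B(p)>q_0$ and the derivative exists. By Lemma~\ref{lem:structure}, on the event $p>\blow$ the variable $B(p)$ has density $1$ on $(q_0,1]$. This event therefore contributes at most $\int_{q_0}^1N'\leq N(1)-N(q_0)$. The total is at most $N(1)$, as claimed.
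\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
For $q\geq\lambda$, define the rounded quantile and its running average
\[
\sigma(q)=\max\big\{w\in[0,t]:\Pr[\vtwo<w]\leq\lambda\lfloor q/\lambda\rfloor\big\},\qquad g(q)=\frac1q\int_\lambda^q\sigma(r)\,dr.
\]
The maximum exists by left-continuity. The function $\sigma$ is nondecreasing and right-continuous, takes finitely many values, and equals $t$ for large $q$. Let $q_1\geq\lambda$ be the least $q$ with $\sigma(q)>0$. For $q\geq q_1$ we have $g(q)<\sigma(q)$, and $g'(q)=(\sigma(q)-g(q))/q$ except where $\sigma$ jumps. So $g$ is a continuous increasing bijection from $[q_1,\infty)$ to $[0,t)$. Let $R$ be its inverse, and let $s(b)=\sigma(R(b))$. Parts (a) and (b) follow at once.

For (c), fix $w\in[0,t]$. The set $\{q\geq\lambda:\sigma(q)<w\}$ has measure $\lambda$ times the number of integers $k\geq1$ with $k\lambda<\Pr[\vtwo<w]$. This is at most $\Pr[\vtwo<w]$. Therefore
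\[
(t-b)R(b)=\lambda t+\int_\lambda^{R(b)}(t-\sigma(q))\,dq\leq\lambda t+\int_0^t\Pr[\vtwo<w]\,dw=\lambda t+D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}, the instances]
Fix $0<u\leq1/20$. Define $\Lambda$ as in Section~\ref{sec:tight}, but extend the middle piece $\kappa y^2$ up to $y=1$. Define $H$ and $L$ by (\ref{eq:HL}). Now $h=H(1)=5u/3\leq1/12$, and $L=3/5$ on $[1,2-5u]$.

Low types are as before. Agent 3 is either low or \emph{high}. When high, she has value $2-u/2$ and bid CDF $(L-\frac35)/\frac25$ on $[2-5u,2-u]$. Agents 1 and 2 are each low, \emph{middle} or \emph{high}. A middle type has value $2-h$ and bids $1$. A high type has value $2$ and bid CDF $(H-h)/(1-h)$ on $[1,2-u]$. Type profiles have the following weights, which are divided by their total $Z=1+\frac35h^2$.
\[
\begin{array}{l|cc}
\text{agents 1 and 2}&\text{agent 3 low}&\text{agent 3 high}\\\hline
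\text{both high}&\frac35(1-h)^2&\frac25(1-h)^2\\[2pt]
\text{high and middle (each order)}&\frac35h(1-h)&\frac25h(1-h)\\[2pt]
\text{middle and low (each order)}&\frac35h^2&\frac15h^2
\end{array}
\]
Given the types, the values of low agents are drawn independently.

We check that each type bids optimally. Bids above $2-u$ can again be ignored.
\begin{itemize}
\item A low type always faces a bid of at least $1$, so she cannot win at a profit.
\item A high agent 1 or 2 wins with probability $HL$ on $(1,2-u]$, and so earns $u$ there. She earns no more at $1$, and nothing below $1$.
\item A high agent 3 wins on $(1,2-u]$ with probability $(H-h)^2+2h(H-h)+h^2=H^2$. She wins with probability at most $h^2$ at $1$, and never below $1$. Her bids are optimal by the convexity of $\Lambda$, as before.
\item A middle type's winning probability on $[1,2-u]$ is a constant times $(H-h)L+h\big(\frac35+\frac12(L-\frac35)\big)$. This expression is at most $HL$, with equality at the bid $1$. Up to the same constant, her utility from the bid $2-y$ is at most $(y-h)^+u/y\leq(1-h)u$, which the bid $1$ attains. On $[0,1]$ her utility is proportional to $(2-h-b)b^2$, which is increasing.
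\end{itemize}

The top two values are equal in the first row of the table. They differ by at most $h$ in the second row and by at most $2$ in the third. So $0<\Delta\leq2h^2+\frac{16}5h^2\leq6h^2$. As $1\leq\OPT\leq2$, we have $\delta\to0$ with $u$, and
\[
\sqrt\delta\cdot\OPT=\sqrt{\Delta\cdot\OPT}\leq\sqrt{12}\,h\leq5.8u.
\]
The event used in Section~\ref{sec:tight} now has probability $\frac25(\frac19-h^2)/Z$, so $\OPT-\WELF\geq u/(50Z)\geq u/51$. Since $5.8\cdot51<300$, the claim follows.
\end{proof}

\end{document}
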